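# Random Rewards Make Partially Observable Markov Decision Processes with Few Hidden States Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural models of dynamic choice add random shocks to rewards in order to obtain a nondegenerate likelihood. We ask whether these shocks also change the computational complexity of a partially observable Markov decision process (POMDP), and show that they do. With Gumbel shocks, the value function of every finite POMDP is analytic in the belief, with no assumption of mixing or observability. For a fixed number of hidden states, it can be computed to within $2^{-k}$ in time polynomial in $k$, the input length, the reward scale and the effective horizon. If the number of parameters is also fixed, the full likelihood can be maximized globally to the same accuracy in polynomial time. Without shocks, computing the value to this accuracy is PSPACE-hard for two states and two observations. No finite degree of smoothness of the shock density restores tractability. Under the exponential time hypothesis, the exponent of our algorithm has the optimal order in the number of states.

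## I. Introduction

A controller who cannot see the state of a system can act on a Bayesian belief about it [3]. The belief is a continuous variable, so a POMDP with two hidden states already has an infinite-dimensional Bellman equation. A modeler who estimates the POMDP must solve that equation for every trial parameter.

Chang, Garcia, Wang and Sun [1] developed structural estimation for POMDPs. Following Rust [2], they perturb the rewards by shocks that only the controller sees, and they derive a *soft* Bellman equation. Their algorithm approaches a stationary point of a pseudo-likelihood, and each of its steps presupposes an exact solution of that equation. They observe that the model inherits the computational difficulties of POMDPs.

In this paper we ask how much of that difficulty is in fact inherited. **Is a POMDP with random rewards easier to solve than the same POMDP without them?**

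We measure accuracy in bits, as is customary for linear programs and finite MDPs. Let $L$ be the input length and $B$ a bound on the value, defined in (2) below. Our answer is summarized in the table.

| Shocks | Hidden states | Computing the value to within $2^{-k}$ |
|---|---|---|
| Gumbel | $n$ | time $L^{O(1)}(nkB)^{O(n)}$ |
| None | 2 | PSPACE-hard |
| Sums of uniform variables | 2 | #P-hard |
| Gumbel, $B$ constant | $n$ | no time $f(n)(L+k)^{o(n)}$, under the exponential time hypothesis |

The first line rests on a regularity theorem: the soft value function extends holomorphically to a complex sector whose angle does not depend on the dynamics. For Gumbel shocks we obtain the optimal order of this angle in the reward scale and the discount factor. The same argument leads to a global maximum likelihood algorithm.

Section II discusses earlier work. Section III describes the model and states the regularity theorem. Section IV gives the algorithms and Section V the lower bounds. Section VI considers equipment replacement, and Section VII concludes. The proofs are in the Appendix.

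## II. Literature Review

Finite-horizon POMDPs are PSPACE-hard when the number of states grows [4]. For a fixed number of states, belief grids and covering arguments reach accuracy $\varepsilon$ at a cost polynomial in $1/\varepsilon$ [5], [6]. The bound of [7] for observable POMDPs is also a power of $1/\varepsilon$.

Gumbel shocks are equivalent to entropy regularization, which is known to help sampling methods. Grill et al. [8] obtain $\tilde O(\varepsilon^{-4})$ sample complexity on arbitrary state spaces, and [9], [10] give related polynomial bounds. Delecki et al. [11] propose a point-based solver for regularized POMDPs. The sampling bounds do not depend on the number of states, but they are exponential in the number of bits of accuracy. To our knowledge, no bound polynomial in $\log(1/\varepsilon)$ was known for general soft POMDPs, even with two states.

The closest hardness result we know is [12]. It proves PSPACE-completeness of a best-response problem with two hidden opponent types and a public state. Our Theorem 4 needs no public state, so the POMDP has two states in total. We reduce from subset-sum games [14]; such games were used for MDPs with accumulated costs in [13].

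Several of our tools have precedents. Complex extensions of positive cones appear in the study of entropy rates and transfer operators [15], [16], and Pollicott [17] uses analyticity to compute Lyapunov exponents of positive matrices rapidly. Those arguments rely on contraction of the projective action and involve no control. Here Bayes' rule need not contract, and a nonlinear maximization is applied at every stage. Geometric meshes come from $hp$ approximation [18]. The computational gap between smooth and analytic functions is a theme of real complexity theory [19].

## III. A POMDP Model with Random Rewards

We use the model of [1]. There are $n\ge2$ hidden states, a finite observation set $Z$, a finite action set $A$, and a discount factor $\beta\in(0,1)$. Beliefs are row vectors in the simplex $X$, and $\mathbf 1$ is the column of ones.

The column vector $r_{z,a}$ lists the rewards in each hidden state, and $\|r_{z,a}\|_\infty\le R$. The matrix $P_{z,a,z'}$ has entries $P(z',s'\mid z,s,a)$, so that $\sum_{z'}P_{z,a,z'}\mathbf 1=\mathbf 1$. The probability of observing $z'$ and the resulting belief are
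$$\sigma_{z'}=xP_{z,a,z'}\mathbf 1,\qquad \lambda_{z'}=xP_{z,a,z'}/\sigma_{z'}.$$

Before acting, the controller sees a shock $\epsilon\in\mathbb R^A$, drawn independently in each period. Let
$$\Psi(q)=E\max_a\,(q_a+\epsilon_a).$$
The value before the shock is seen is the unique bounded solution of the soft Bellman equation [1, Theorem 2]:
$$Q(z,x,a)=xr_{z,a}+\beta\sum_{z'}\sigma_{z'}V(z',\lambda_{z'}),\qquad V(z,x)=\Psi\big(Q(z,x,\cdot)\big).\tag{1}$$
Terms with $\sigma_{z'}=0$ are omitted.

Without shocks, $\Psi$ is the maximum. With independent standard Gumbel shocks, centered to have mean zero, $\Psi(q)=\log\sum_ae^{q_a}$ and the choice probabilities satisfy $\log\pi(a\mid z,x)=Q(z,x,a)-V(z,x)$. We also allow the following class of shocks.

**Definition 1.** For $K\ge1$, the shocks are *$K$-regular* if $E\|\epsilon\|_\infty\le K$, the function $\Psi$ extends holomorphically to a neighborhood of $\{q:\|\operatorname{Im}q\|_\infty\le1/K\}$, and
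$$|\Psi(u+iv)-\Psi(u)-iv\cdot\nabla\Psi(u)|\le K\|v\|_\infty^2$$
for all real $u,v$ with $\|v\|_\infty\le 1/K$.

For Gumbel shocks set $K=\lceil2+2\log|A|\rceil$ and $h=1/2$. For $K$-regular shocks set $h=(1-\beta)/(8K)$. In both cases define
$$B=\frac{R+K}{1-\beta},\qquad \delta=\frac{h}{4B}.\tag{2}$$

### A. Analyticity of the Soft Value Function

The first result says that a complex soft maximum is, up to a small error, an ordinary average plus a real number.

**Lemma 1.**

(a) Independent standard Gaussian shocks are $6|A|^{3/2}$-regular.

(b) Let the shocks be Gumbel or $K$-regular. Then $E\|\epsilon\|_\infty\le K$. For each $q$ with $\|\operatorname{Im}q\|_\infty\le h$, there are a real probability vector $w$, a number $c\in[-K,K]$ and $e\in\mathbb C$ such that
$$\Psi(q)=w\cdot q+c+e,\qquad |e|\le(1-\beta)h/8.\tag{3}$$
For Gumbel shocks one can take $e=0$.

Extend $V$ and $Q$ to nonzero nonnegative vectors by evaluating them at $x/(x\mathbf 1)$. Let
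$$\Omega_\delta=\{x\in\mathbb C^n:\ x_s\ne0\text{ and }|\arg x_s|<\delta\text{ for all }s\}.$$

**Theorem 1.** Let the shocks be Gumbel or $K$-regular. For every finite POMDP, the functions $V(z,\cdot)$ and $Q(z,\cdot,a)$ extend holomorphically to $\Omega_\delta$, where their moduli are at most $2B$. The same holds for the finite-horizon values with zero terminal reward. In particular, values and choice probabilities are real analytic in the interior of $X$.

*Remark 1.* The angle $\delta$ does not depend on $n$, $|Z|$ or the matrices $P_{z,a,z'}$. The filter may remember its prior forever. For Gumbel shocks $\delta=(1-\beta)/(8(R+K))$, and Section VI shows that the dependence on $R$ and $\beta$ cannot be improved.

## IV. Solution and Maximum Likelihood Estimation

From now on the model data are rational, $k\ge1$ is an integer, and time means bit operations. Constants in exponents are absolute.

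### A. A Soft Value Iteration Algorithm

For $d\ge2$, take the Chebyshev points $\cos(j\pi/d)$, $0\le j\le d$, and round them toward zero to multiples of $1/(2d^3)$. The *nodes* of a box are the tensor product of the affine images of these points in its sides. The *polydisc* of a box is the open complex polydisc with the same center whose radii are the side lengths.

**Lemma 2.** Consider a box in $\mathbb R^l$, and let $\Lambda=(2d)^l$.

(a) Interpolation at its nodes by polynomials of degree at most $d$ in each variable is well defined. Data bounded by 1 give an interpolant bounded by $\Lambda$ on the box.

(b) A function that is holomorphic and bounded by $M$ on the polydisc is within $M2^{-d}$ of such a polynomial on the box. Its interpolation error is therefore at most $2\Lambda M2^{-d}$.

The sector $\Omega_\delta$ narrows near the boundary of the simplex, so we refine the mesh there. Split each interval $[2^{-j},2^{-j+1}]$, $1\le j\le d$, into $m=\lceil2/\delta\rceil$ equal parts. Products of these parts are the *cells* of $[2^{-d},1]^n$.

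For $x\in X$, put $x_s^+=\max(x_s,2^{-d})$. Given a table $f_t(z,\cdot)$ on the nodes of all cells, let $\hat V_t(z,x)$ be its interpolant on a cell containing $x^+$, evaluated at $x^+$.

**Algorithm 1: Soft value iteration on a geometric mesh.**

1. Set $H=\lceil(k+1+\lceil\log_2B\rceil)/(1-\beta)\rceil$. Let $d\ge2$ be the least integer with $12B(2d)^{nH}2^{-d}\le2^{-k-1}$. Set $f_0=0$.
2. For $t=0,\dots,H-1$, each $z$ and each node $g$, put $x=g/(g\mathbf 1)$ and compute
$$q_a=xr_{z,a}+\beta\sum_{z'}\sigma_{z'}\hat V_t(z',\lambda_{z'}),\qquad a\in A.$$
Store as $f_{t+1}(z,g)$ a multiple of $2^{-d}$ within $2^{-d}$ of $\Psi(q)$.
3. Return $\hat V_H$.

**Theorem 2.** With Gumbel shocks, Algorithm 1 runs in time $L^{O(1)}(nkB)^{O(n)}$, and
$$\sup_{z\in Z,\ x\in X}|\hat V_H(z,x)-V(z,x)|\le2^{-k}.$$
The same holds for $K$-regular shocks, given a fixed routine that evaluates $\Psi(q)$ to $j$ bits in time polynomial in $j$, $K$ and the length of $q$.

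One more application of (1) gives $Q$, and in the Gumbel case $\log\pi$, to the same order of accuracy.

*Remark 2.* Interpolation destroys the contraction property of (1). It may amplify errors by $(2d)^{nH}$ over the whole run. Analyticity supplies the factor $2^{-d}$, which dominates once $d$ is of order $nH\log(nH)$.

### B. Global Maximization of the Likelihood

Let $\theta\in\Theta=[2^{-b},1-2^{-b}]^p$ with $b\ge2$, and let $\beta$ be known. Suppose that the primitives are polynomials of degree at most $D$, where $D\ge1$, in the $2p$ variables $\theta_j$ and $1-\theta_j$. We require that:

- the entries of the priors and of the matrices $P_{z,a,z'}$ have nonnegative coefficients and define a valid model on $\Theta$;
- the absolute values of the coefficients of each reward sum to at most $R$.

For $N$ observed histories of length $T$, the full log-likelihood is
$$\ell(\theta)=\sum_{i=1}^N\sum_{t=0}^{T-1}\Big[\log\sigma_\theta(z_{t+1,i}\mid z_{t,i},x_{t,i},a_{t,i})+\log\pi_\theta(a_{t,i}\mid z_{t,i},x_{t,i})\Big],$$
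where the beliefs $x_{t,i}$ are computed under $\theta$. We assume that $\ell$ is finite at one point of $\Theta$, and hence at all of them. Here $L$ includes the data, with $b$ and $D$ written in unary.

**Theorem 3.** With Gumbel shocks, one can find $\hat\theta\in\Theta$ satisfying $\ell(\hat\theta)\ge\max_\Theta\ell-2^{-k}$ in time $(LkB)^{O(n+p)}$.

The maximization is joint over rewards, dynamics and any parametrized prior. The running time includes all solutions of the Bellman equation.

## V. Lower Bounds

The *value problem* takes a model, an observation $z$, a rational belief $x$, and $k$ in unary. It asks for $V(z,x)$ to within $2^{-k}$. Hardness refers to polynomial-time Turing reductions.

**Theorem 4.** Without shocks, the value problem is PSPACE-hard for $n=|Z|=2$, $\beta=1/2$ and $R=2$. This holds even when rewards depend only on $(s,a)$, the dynamics have the form
$$P(z',s'\mid z,s,a)=\mathsf T(s'\mid s,a)\,\mathsf O(z'\mid s',a),$$
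and every entry of $\mathsf T$ and $\mathsf O$ is at least $1/5$.

These instances can be solved in polynomial space by traversing the decision tree to depth $O(k)$. Their filters forget the prior at a uniform geometric rate, so filter stability cannot substitute for shocks. By Theorem 2, adding Gumbel shocks to the same instances makes them solvable in polynomial time.

**Corollary 1.** With Gumbel shocks, $n=|Z|=2$, $\beta=1/2$ and unrestricted rewards written in binary, computing $V$ to within 1 is PSPACE-hard. Thus $B$ cannot be replaced by $\log B$ in Theorem 2 unless $\mathrm P=\mathrm{PSPACE}$.

A sum of $j\ge2$ independent uniform variables has a density of class $C^{j-2}$. The next result therefore shows that no finite order of smoothness suffices.

**Theorem 5.** Fix $j\ge1$, and let the shocks be independent sums of $j$ independent uniform variables on $[0,1]$. The value problem is #P-hard for $n=|A|=2$, $\beta=1/2$ and $R=j+1$.

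Finally, the exponent in Theorem 2 has the right order.

**Theorem 6.** Assume the exponential time hypothesis. For no computable $f$ can the value problem with Gumbel shocks, $|A|=2$, $\beta=1/2$ and $R=1$ be solved in time $f(n)(L+k)^{o(n)}$.

*Remark 3.* The number of actions grows in Theorem 4. In Theorems 5 and 6 the number of observations grows, and the dynamics depend on the current observation, as allowed in [1]. All three theorems concern exponentially small errors.

## VI. Illustration: Optimal Equipment Replacement

The engine model of [1] has two hidden states and eleven parameters: two persistence probabilities, six mileage probabilities and three costs. Cap the mileage, rescale the costs to a box, and write each distribution of mileage increments as
$$\theta_1,\quad(1-\theta_1)\theta_2,\quad(1-\theta_1)(1-\theta_2)\theta_3,\quad(1-\theta_1)(1-\theta_2)(1-\theta_3).$$
The assumptions of Theorem 3 then hold with $D=4$. An unknown common prior adds one parameter. This is a complexity statement: our exponents are large, and we report no numerical experiments.

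A simpler equipment problem shows that Theorem 1 is sharp. A machine is permanently good or bad, and no signals arrive. In the first period the controller either keeps it forever or scraps it. Keeping it yields $R$ per period if it is good and $-R$ if it is bad; scrapping it yields zero. The decision is recorded in $z$, and both actions have the same effect afterwards. With Gumbel shocks, the initial value satisfies
$$e^{V(x)}=C\left[1+\exp\left(\frac{R}{1-\beta}\cdot\frac{x_1-x_2}{x_1+x_2}\right)\right]$$
for a constant $C>0$.

The right side vanishes at $x=(e^{i\varphi},e^{-i\varphi})$ when $\tan\varphi=\pi(1-\beta)/R$. An exponential has no zeros, so $V$ has no holomorphic extension to $\Omega_{\delta'}$ for $\delta'>\pi(1-\beta)/R$. Theorem 1 gives the angle $(1-\beta)/(8(R+4))$. The two bounds agree up to an absolute factor for $R\ge1$.

## VII. Conclusions

The shocks that give a POMDP a likelihood also change its complexity. With few hidden states, Gumbel shocks turn a PSPACE-hard computation into a polynomial-time one and permit global maximum likelihood estimation. The choice of shock distribution matters, since finitely smooth shocks can leave the problem #P-hard.

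We have not determined the best constant in the exponent of Theorem 2. We also do not know whether Theorem 4 holds with a fixed number of actions.

## VIII. Appendix

### A. Analyticity of the Soft Value Function

**Proof of Lemma 1.** (a) Writing $\Psi$ as a Gaussian convolution shows that it is entire. For real $u,v$,
$$\Psi(u+iv)-\max_au_a=E\Big[\big(\max_a(u_a+\epsilon_a)-\max_au_a\big)e^{iv\cdot\epsilon+\|v\|_2^2/2}\Big].$$
Also $E\|\epsilon\|_\infty\le|A|^{1/2}$. Hence $|\Psi(u+y)-\max_au_a|\le3|A|^{1/2}$ for complex $y$ with $\|y\|_\infty\le|A|^{-1/2}$. If $\|v\|_\infty\le|A|^{-1/2}/2$, Cauchy's estimate for $\zeta\mapsto\Psi(u+i\zeta v)$ bounds the terms of order at least two at $\zeta=1$ by $6|A|^{3/2}\|v\|_\infty^2$.

(b) Write $q=u+iv$. For regular shocks, take $w=\nabla\Psi(u)$ and $c=\Psi(u)-w\cdot u$. The vector $w$ is a probability vector, because $\Psi$ is monotone and commutes with adding constants. Convexity gives $c\le\Psi(0)\le K$, and $\Psi(u)\ge\max_au_a-K$ gives $c\ge-K$. The remainder is at most $Kh^2=(1-\beta)h/8$.

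For Gumbel shocks, $Ee^{t\epsilon_a}=e^{-\gamma t}\Gamma(1-t)$, where $\gamma$ is Euler's constant. Thus $Ee^{|\epsilon_a|/2}<2.6$, and Jensen's inequality gives $E\|\epsilon\|_\infty\le2\log(2.6|A|)\le K$. The principal logarithm makes $\Psi$ holomorphic for $\|v\|_\infty<\pi/2$.

Now let $\|v\|_\infty\le1/2$ and $p_a=e^{u_a-\Psi(u)}$. Write
$$\sum_ap_ae^{iv_a}=\varrho e^{i\psi},\qquad \cos\tfrac12\le\varrho\le1,\quad|\psi|\le\tfrac12.$$
Then $\Psi(q)=\Psi(u)+\log\varrho+i\psi$ and $\sum_ap_a\sin(v_a-\psi)=0$. Define the probability vector $w$ by
$$w_a\ \propto\ p_a\,\frac{\sin(v_a-\psi)}{v_a-\psi},$$
reading the ratio as 1 at zero. Then $w\cdot v=\psi$ and $0<w_a\le p_a/\sin1$. Consequently
$$c=\Psi(q)-w\cdot q=\log\varrho-\sum_aw_a\log p_a$$
is real and lies in $[\log\cos\frac12,\ \log|A|/\sin1]\subset[-K,K]$. ∎

We next write value iteration for unnormalized beliefs. Put $W_0=0$ and $W_t(z,0)=0$. For $x\ne0$, put
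$$q_a=\frac{xr_{z,a}+\beta\sum_{z'}W_{t-1}(z',xP_{z,a,z'})}{x\mathbf 1},\qquad W_t(z,x)=(x\mathbf 1)\Psi(q).\tag{4}$$
Then $V_t=W_t/(x\mathbf 1)$ is the $t$-period value. For nonnegative $x$, contraction gives
$$|V_t-V|\le\beta^tB,\qquad|q_a-Q(z,x,a)|\le\beta^tB.\tag{5}$$
For such $x$ we also have
$$W_t(z,x)=E\max_a\Big\{xr_{z,a}+(x\mathbf 1)\epsilon_a+\beta\sum_{z'}W_{t-1}(z',xP_{z,a,z'})\Big\}.$$
Since $\sum_{z'}\|yP_{z,a,z'}\|_1\le\|y\|_1$ and $R+K+\beta B=B$, induction shows that
$$|W_t(z,x)-W_t(z,y)|\le B\|x-y\|_1\qquad(x,y\ge0).\tag{6}$$

For $0\le\varphi<\pi/2$, let $C_\varphi=\{0\}\cup\{\xi\in\mathbb C:|\arg\xi|\le\varphi\}$, a convex cone. The next lemma is a complex version of the $\alpha$-vector representation of [3]. It allows complex primitives, which are needed for Theorem 3.

**Lemma 3.** Let $0\le\rho\le(1-\beta)h/(24B)$, $\varphi\ge0$ and $\varphi+2\rho t\le\delta$. Replace the primitives in (4) by complex ones satisfying, entrywise,
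$$|\tilde P-P|\le\rho P,\qquad|\tilde r-r|\le\rho B.$$
For $x\in C_\varphi^n$, the resulting $\tilde W_t(z,x)$ is well defined, and every argument of $\Psi$ in the recursion has imaginary part of norm at most $h$. Moreover,
$$\tilde W_t(z,x)=x(\alpha+\xi)\quad\text{for some }\alpha\in[-B,B]^n,\ \xi\in\mathbb C^n,\ \|\xi\|_\infty\le h/4.$$
For $t\ge1$ and $x\ne0$, both $|q_a|$ and $|\Psi(q)|$ are at most $2B$.

**Proof.** We use induction on $t$. The cases $t=0$ and $x=0$ are trivial.

For nonzero $x\in C_\delta^n$, we have $|x\mathbf 1|\ge\|x\|_1\cos\delta$, and each nonzero $x_s$ makes an angle of at most $2\delta$ with $x\mathbf 1$. Note that $B\ge1$ and $\delta\le1/4$. For any $\alpha,\xi$ as in the statement, it follows that
$$\left|\operatorname{Im}\frac{x(\alpha+\xi)}{x\mathbf 1}\right|\le\frac{B\sin2\delta+h/4}{\cos\delta}\le2B\delta+\frac h2=h,\qquad\left|\frac{x(\alpha+\xi)}{x\mathbf 1}\right|\le2B.\tag{7}$$

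Fix $a$, and abbreviate $P_{z'}=P_{z,a,z'}$. The entries of $\tilde P_{z'}$ lie in $C_{2\rho}$, so $x\tilde P_{z'}\in C_{\varphi+2\rho}^n$. By induction,
$$\tilde W_{t-1}(z',x\tilde P_{z'})=x\tilde P_{z'}(\alpha_{z'}+\xi_{z'}).$$
Hence $q_a=x(\alpha^a+\xi^a)/(x\mathbf 1)$, where
$$\alpha^a=r_{z,a}+\beta\sum_{z'}P_{z'}\alpha_{z'},$$
$$\xi^a=\tilde r_{z,a}-r_{z,a}+\beta\sum_{z'}P_{z'}\xi_{z'}+\beta\sum_{z'}(\tilde P_{z'}-P_{z'})(\alpha_{z'}+\xi_{z'}).$$
The vector $\alpha^a$ is real, and
$$\|\alpha^a\|_\infty\le R+\beta B=B-K,\qquad\|\xi^a\|_\infty\le\frac{\beta h}4+3\rho B\le\frac h4-\frac{(1-\beta)h}8.$$
By (7), $\|\operatorname{Im}q\|_\infty\le h$. Take $w,c,e$ from (3), and set
$$\alpha=\sum_aw_a\alpha^a+c\mathbf 1,\qquad\xi=\sum_aw_a\xi^a+e\mathbf 1.$$
These vectors satisfy the required bounds and represent $\tilde W_t(z,x)$. The last assertion follows from (7). ∎

The vectors $\alpha$ and $\xi$ need not depend holomorphically on $x$, but the values do. Indeed, suppose that $x,\tilde P,\tilde r$ vary holomorphically, satisfy the hypotheses of the lemma, and $x$ has fixed support. Nonzero elements of $C_\delta$ cannot cancel, so every vector in the unrolled recursion has fixed support. Each branch is therefore identically zero or has a denominator that never vanishes. Thus $q$ and $\tilde W_t$ are finite compositions of holomorphic functions.

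**Proof of Theorem 1.** Apply Lemma 3 with $\rho=0$ and $\varphi=\delta$. For every $t\ge1$, the functions $V_t$ and $q_a$ are holomorphic on $\Omega_\delta$ and bounded by $2B$. By Montel's theorem, a subsequence converges locally uniformly. By (5), the limits agree with $V$ and $Q$ on the positive orthant. The choice probabilities are $\nabla\Psi(Q)$ [1, Theorem 2], so they are real analytic too. ∎

### B. Analysis of the Algorithms

**Proof of Lemma 2.** (a) The Lebesgue constant of the Chebyshev points is at most $1+\frac2\pi\log(d+1)\le d$ [20, Theorem 15.2]. Let $F$ be a polynomial of degree at most $d$, and let $\mu$ be its largest modulus at the rounded points. Markov's inequality $\|F'\|\le d^2\|F\|$ on $[-1,1]$ gives
$$\|F\|\le d\Big(\mu+\frac{d^2\|F\|}{2d^3}\Big),$$
so $\|F\|\le2d\mu$. In particular, the rounded points are distinct. Apply this bound in each variable.

(b) Let $f$ be the function, $c$ the center, and $x$ a point of the box. The function $\zeta\mapsto f(c+\zeta(x-c))$ is holomorphic and bounded by $M$ for $|\zeta|<2$. Its $j$th Taylor coefficient is at most $M2^{-j}$. Hence the Taylor polynomial of $f$ of total degree $d$ has error at most $M2^{-d}$. Interpolation reproduces that polynomial, so the interpolation error is at most $(1+\Lambda)M2^{-d}$. ∎

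**Proof of Theorem 2.** A side of a cell with midpoint $c$ has length at most $c/m$, and $\arcsin(1/m)<\delta$. The polydisc of every cell therefore lies in $\Omega_\delta$.

Put $\Lambda=(2d)^n$ and $E_t=\sup_{Z\times X}|\hat V_t-V_t|$. There are three sources of error.

- Since $\Psi$ is 1-Lipschitz in the supremum norm, $|f_{t+1}-V_{t+1}|\le E_t+2^{-d}$ at the nodes.
- By Theorem 1 and Lemma 2, the interpolation error of $V_{t+1}$ is at most $4\Lambda B2^{-d}$.
- The normalization of $x^+$ is within $2n2^{-d}$ of $x$ in $\ell_1$. By (6), replacing $x$ by $x^+$ costs at most $2nB2^{-d}$.

Since $\Lambda\ge2n$, we obtain $E_{t+1}\le\Lambda E_t+6\Lambda B2^{-d}$. Thus $E_H\le12B\Lambda^H2^{-d}\le2^{-k-1}$. By (5) and the choice of $H$, also $|V_H-V|\le2^{-k-1}$. This proves the error bound.

For the running time, note that
$$H=O\big(B(k+\log B)\big),\qquad d=O\big(nH\log(nH)\big),\qquad m=O(B^2).$$
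There are at most $(dm(d+1))^n=(nkB)^{O(n)}$ nodes. Each table entry requires $|A||Z|$ interpolations and one evaluation of $\Psi$. Stored values are bounded by $B+1$ and have $d$ fractional bits, so bit lengths do not accumulate across iterations. Exact rational arithmetic therefore costs $L^{O(1)}(nkB)^{O(n)}$ in total. ∎

**Proof of Theorem 3.** We construct a piecewise polynomial approximation of $\ell$ and maximize it.

Put $M=N(1+8BT)$. Take the least $d\ge2$ and then the least $H\ge1$ such that, with $\Lambda=(2d)^p$,
$$\Lambda M2^{-d}\le2^{-k-6},\qquad2\Lambda NTB\beta^H\le2^{-k-6}.$$
Let $\ell_H$ be the log-likelihood with each $\log\pi$ replaced by $q_a-\Psi(q)$, computed from (4) at horizon $H$. By (5), $|\ell-\ell_H|\le2NTB\beta^H$. Set
$$\rho=\min\left\{\frac{(1-\beta)h}{24B},\ \frac{\delta}{2(T+H+1)}\right\},\qquad m=\lceil2D/\rho\rceil.$$
Split each dyadic interval of $[2^{-b},1/2]$ into $m$ equal parts, and reflect this mesh about $1/2$. Products of these intervals divide $\Theta$ into at most $(2bm)^p$ boxes.

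Let $\theta$ be the center of a box and $\tilde\theta$ a point of its polydisc. Each of $\theta_j$ and $1-\theta_j$ changes by a relative amount at most $1/m$. Each monomial therefore changes by a relative amount at most $(1+1/m)^D-1\le\rho$. By the assumptions on the coefficients, the primitives at $\tilde\theta$ satisfy the inequalities of Lemma 3.

The unnormalized beliefs along the data lie in $C^n_{2\rho(T+1)}$. By Lemma 3, every choice term of $\ell_H$ is holomorphic on the polydisc and bounded by $4B$.

The observation terms of one history sum to $\log(x_0P_1\cdots P_T\mathbf 1)$, where $P_1,\dots,P_T$ are the matrices along that history. The argument of this logarithm changes by a relative amount at most $(1+\rho)^{T+1}-1<1/2$. So the logarithm is holomorphic and changes by at most 1. Altogether, $|\ell_H(\tilde\theta)-\ell_H(\theta)|\le M$.

Use Theorem 2 to evaluate $\ell$ at the nodes to within $2^{-k-6}/\Lambda$, and let $F$ be the resulting interpolant on a box. Lemma 2 gives
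$$|F-\ell|\le2\Lambda\big(M2^{-d}+2NTB\beta^H\big)+2^{-k-6}\le2^{-k-3}.$$

Feasibility of $j$ polynomial inequalities of degree $d'$ in $p$ real variables can be decided in time $(jd')^{O(p)}$ times a polynomial in the coefficient length [21]. Bisect first on the value of $F$, and then on the coordinates. Markov's inequality bounds the gradient of $F$, so polynomially many bisections give a point where $F$ is within $2^{-k-2}$ of its maximum on the box. Among all boxes, return the point with the largest value of $F$. Its loss in $\ell$ is at most $2^{-k-1}$.

The numbers $d,H,m$ and the required precisions are polynomial in $LkB$, which gives the stated running time. ∎

### C. Lower Bounds

Auxiliary symbols in this subsection are local to each proof.

**Proof of Theorem 4.** A *subset-sum game* consists of $m$ pairs of nonnegative integers and a target $w_*\ge0$, all in binary. An adversary and a controller alternately pick one number from each successive pair, seeing all earlier picks. The controller wins if the picks sum to $w_*$. Deciding whether the controller has a winning strategy is PSPACE-complete [14].

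We first express this game as a control problem with one counter and affine rewards. We then store both the counter and the stage of play in a single belief.

*Step 1: a counter problem.* Let $M=2^l$ be the least power of two exceeding $w_*$ plus the sum of all numbers in the pairs. A counter $Y$ starts at $-w_*$, and a flag starts raised. Once lowered, the flag stays lowered. Play proceeds as follows.

1. In each of the $m$ rounds a number $w$ is picked, by the controller on its turns and by a fair coin otherwise. The controller pays $w^2$. Another fair coin adds $+w$ or $-w$ to $Y$, and the minus outcome lowers the flag. Let $Y_*$ be the counter after these rounds, and $\mathcal E$ the event that the flag is then raised.
2. For each of $-M,1,2,\dots,2^{l-1}$, a fair coin decides whether to add that number to $Y$. Any addition lowers the flag.
3. If the flag is still raised, a fair coin adds $\pm1$.
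4. The controller chooses a sign and receives $\pm2MY$.

The best choice in the last stage yields $2M|Y|$. The total added in the second stage is uniform on $\{-M,\dots,M-1\}$, and it is zero only when nothing is added. For integers $|y|<M$,
$$\sum_{i=-M}^{M-1}|y+i|=M^2+y^2-y,\qquad\frac{|y+1|+|y-1|}2-|y|=1_{\{y=0\}}.$$
Under every policy, $EY_*=-w_*$ and $EY_*^2=w_*^2+E\sum w^2$. The optimal total reward is therefore
$$U=M^2+w_*^2+w_*+\max\Pr(\mathcal E,\ Y_*=0).$$
The event $\mathcal E$ has probability $2^{-m}$. Conditional on it, a deterministic policy is a strategy against a uniformly random adversary. So the maximum equals $2^{-m}$ if the controller can win, and is at most $2^{-m}-4^{-m}$ otherwise.

Describe this problem by polynomially many *positions* $u$, each recording the step number, the flag and any pending pick. Each *move* $e$ belongs to one position and has a reward $g_e(Y)$ affine in $Y$. After the move, a fair coin $o\in\{0,1\}$ determines the next position $u_{e,o}$ and an increment $w_{e,o}$, with $|w_{e,o}|\le M$.

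After $\tau=O(m+l)$ steps, play reaches an absorbing position whose only move has zero reward and zero increments. Along every path, $|Y_0|$ plus the sum of the absolute increments is at most $3M$.

*Step 2: the POMDP.* Let $\nu$ be a small power of $1/2$, fixed in Step 4. Let $J$ be the number of positions, and put
$$\Delta=\frac{\nu}{2J},\qquad\kappa_t=\frac{2^{-t}\Delta}{24M}.$$
Assign to the positions rational numbers $c_u\in[\frac12,\frac12+\frac\nu2]$ that are at least $\Delta$ apart.

The hidden states are 0 and 1, and $x$ denotes the probability of state 1. Every move becomes an action that is available at all times. For a move $e$ of a position $u$ at step $t$, put
$$p_o=c_{u_{e,o}}+\kappa_{t+1}w_{e,o},\qquad\bar p=(p_0+p_1)/2,$$
$$\mathsf T(1\mid s,e)=\bar p+\frac{s-c_u}2,\qquad\mathsf O(o\mid1,e)=\frac{p_o}{2\bar p},\qquad\mathsf O(o\mid0,e)=\frac{1-p_o}{2(1-\bar p)}.$$
Since $|p_o-\frac12|\le\nu$, all transition and observation probabilities exceed $1/5$ for small $\nu$. With $\xi=x-c_u$, Bayes' rule gives
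$$\sigma_o=\frac12+\frac{\xi(p_o-\bar p)}{4\bar p(1-\bar p)},\qquad\lambda_o=p_o+\frac{\chi_o\xi}2,\qquad\chi_o=\frac{p_o(1-p_o)}{2\sigma_o\bar p(1-\bar p)}.\tag{8}$$
Uniformly in $x$, we have $\sigma_o=\frac12+O(\nu)$ and $\chi_o=1+O(\nu)$, with absolute constants. At the absorbing position, $\chi_o=1$.

Define the affine functions
$$\phi_u(x)=x^2-(x-c_u)^2,\qquad G_e(x)=\eta\,2^tg_e\big((x-c_u)/\kappa_t\big).$$
Here $\eta$ is the largest power of $1/2$ for which $|G_e|\le\Delta^2/50$ on $[0,1]$ for all $e$. Give action $e$ the expected reward
$$r_e(x)=\phi_u(x)-\tfrac12\sum_o\sigma_o\,\phi_{u_{e,o}}(\lambda_o)+G_e(x).$$
Both $\sigma_o$ and $\sigma_o\lambda_o$ are affine in $x$. Hence $r_e$ is affine and comes from the state rewards $r_e(0)$ and $r_e(1)$, which have modulus at most 2.

*Step 3: optimal play obeys the rules.* Call a policy *legal from $u$* if it starts with a move of $u$ and always continues with a move of the position reached. The $\phi$ terms telescope, so its value at belief $x$ is
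$$\phi_u(x)+E\sum_{t\ge0}2^{-t}G_{e_t}(x_t).\tag{9}$$
With $\omega=\Delta^2/10$, this gives $V(x)\ge x^2-(x-c_u)^2-\omega$ for every $u$ and $x$.

For an upper bound, take $\nu$ small enough that $\chi_o^2\le2$. By (8), $(\lambda_o-c_{u_{e,o}})^2\le2(\Delta/24)^2+\xi^2$. Therefore
$$\begin{aligned}r_e(x)+\tfrac12\sum_o\sigma_o(\lambda_o^2+\omega)&=x^2-\xi^2+\tfrac12\sum_o\sigma_o(\lambda_o-c_{u_{e,o}})^2+G_e(x)+\tfrac\omega2\\&\le x^2-\tfrac12\xi^2+\omega.\end{aligned}$$
Monotonicity of the Bellman operator gives $V(x)\le x^2+\omega$, and hence $Q(x,e)\le x^2-\frac12\xi^2+\omega$.

Suppose that $|x-c_u|\le\Delta/4$. A move $e$ of any other position has $|\xi|\ge3\Delta/4$, so
$$Q(x,e)\le x^2-\tfrac9{32}\Delta^2+\omega<x^2-\tfrac1{16}\Delta^2-\omega\le V(x).$$
Every optimal action at such a belief is therefore a move of $u$.

*Step 4: comparison.* Let $u_0$ be the initial position, and start at $x_0=c_{u_0}-\kappa_0w_*$. By (8), legal play satisfies
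$$x_t=c_{u_t}+\kappa_t\tilde Y_t,\qquad\tilde Y_0=-w_*,\qquad\tilde Y_{t+1}=\chi_o\tilde Y_t+w_{e_t,o}.$$
If $\tau\nu$ is small, then $|\tilde Y_t|\le6M$, and so $|x_t-c_{u_t}|\le\Delta/4$ for all $t$. By Step 3, optimal play is legal. By (9),
$$V(x_0)=\phi_{u_0}(x_0)+\eta\tilde U,$$
where $\tilde U$ is the maximum of $E\sum_tg_{e_t}(\tilde Y_t)$ over legal policies.

A deterministic legal policy is a function of the past outcomes $o$, as in Step 1. For any such policy, each outcome sequence of length $\tau$ has probability $2^{-\tau}(1+O(\tau\nu))$. Along it, $|\tilde Y_t-Y_t|=O(\tau\nu M)$. The total reward has modulus $O(M^2)$ and depends on the counter only through the last payment. Thus
$$|\tilde U-U|=O(\tau\nu M^2).$$
Choose $\nu$, of polynomial bit length, so that this error is at most $4^{-m}/4$ and the earlier smallness conditions hold. All other data then have polynomial bit length too. Knowing $V(x_0)$ to within $\eta4^{-m}/8$ decides the game. ∎

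**Proof of Corollary 1.** Adding Gumbel shocks changes the value by at most $K/(1-\beta)=2K$. Multiply the rewards in Theorem 4 by $2^k(2K+1)$. An approximation to within 1 of the resulting soft value determines the original value to within $2^{-k}$. ∎

**Proof of Theorem 5.** Counting the subsets of binary nonnegative integers $w_1,\dots,w_m$ with sum $w_*$ is #P-hard [23]. Multiply all these integers by $j+1$.

Let $\kappa_t=2^{-t}\kappa$, where $1/\kappa=8(j+1+w_*+\sum_tw_t)$. The observation records the step number and the last outcome of a fair coin $o\in\{0,1\}$, which is independent of the current hidden state $s\in\{0,1\}$. At step $t<m$, both actions have zero reward. Given $o$, the next hidden state is 1 with probability
$$\tfrac12+\tfrac12(s-\tfrac12)+\kappa_{t+1}\,o\,w_{t+1}.$$
Start from $x_0=\frac12+\kappa(i-w_*)$, where $i$ is an integer with $|i|\le j+1$. Then
$$x_m=\tfrac12+\kappa_m(Y+i),\qquad Y=\sum_to_tw_t-w_*.$$
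At step $m$, the two actions pay $0$ and $s-\frac12-j$. All later rewards are zero.

The difference of the two shocks has the law of $j$ minus a sum of $2j$ uniform variables. Hence
$$\Psi(0,y-j)=\frac j2+\frac{y_+^{2j+1}}{(2j+1)!}\qquad(y\le1).$$
Up to a constant independent of $i$, the initial value is therefore
$$2^{-m}\kappa_m^{2j+1}\,\frac{E(Y+i)_+^{2j+1}}{(2j+1)!}.$$

The central difference of order $2j+2$ of $y_+^{2j+1}/(2j+1)!$ is the density of a sum of $2j+2$ uniform variables on $[-\frac12,\frac12]$. That density is positive at zero and vanishes for $|y|\ge j+1$. Since $Y$ is a multiple of $j+1$, the same difference of the initial values in $i$ is a known positive rational multiple of $\Pr(Y=0)$. The multiplier has polynomial bit length, so $2j+3$ calls with polynomial precision recover the count. ∎

**Proof of Theorem 6.** Under the exponential time hypothesis, no algorithm decides in time $f(l)G^{o(l)}$ whether a graph on $G$ vertices has a clique of size $l$ [22]. We may assume that $2\le l\le G$, that the vertices are $1,\dots,G$, and that the graph has an edge. We encode the cliques in a moment of the belief.

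Put $m=2lG$. By inverting a Vandermonde matrix, compute rational numbers $w_{ij}$, $0\le i,j\le m$, such that
$$\sum_{i,j}w_{ij}(i/m)^a(j/m)^b=1_{\{a,b\text{ are adjacent vertices}\}}\qquad(0\le a,b\le m),$$
with $0^0=1$. They have bit length polynomial in $G$. Let $\|w\|=\sum|w_{ij}|>0$.

The hidden states are $1,\dots,l+1$ and an absorbing sink, so $n=l+2$. The prior is uniform outside the sink. There is one step for each pair $s<s'\le l$, giving $\tau=\binom l2$ steps. During these steps, rewards are zero and actions have no effect.

In the step for $(s,s')$, a pair $(i,j)$ is drawn with probability $|w_{ij}|/\|w\|$, independently of the hidden state. Given this draw, state $s$ persists with probability $i/m$ and state $s'$ with probability $j/m$; otherwise they move to the sink. The other states do not move. The observation records the step, the last draw, and the product $\varsigma$ of the signs of all $w_{ij}$ drawn so far.

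Let $\Xi\in[0,1]$ be the posterior mass outside the sink after $\tau$ steps. The posterior mass of each such state is $1/(l+1)$ times the product of its persistence probabilities. The multinomial theorem and independence of the draws give
$$E[\varsigma\,\Xi^m]=\frac1{(l+1)^m\|w\|^\tau}\sum_{m_1+\dots+m_{l+1}=m}\binom m{m_1,\dots,m_{l+1}}\prod_{s<s'\le l}1_{\{m_s,m_{s'}\text{ adjacent}\}}.$$
This is zero if there is no $l$-clique. Otherwise it is at least $2^{-\operatorname{poly}(G)}$, because $m_{l+1}$ can absorb the remainder of the sum.

After these steps, one action pays zero and the other pays $y\in[0,1]$ outside the sink. All later rewards are zero. Build two models: in one this payment is made only if $\varsigma=1$, and in the other only if $\varsigma=-1$. Their initial values differ by $2^{-\tau}F(y)$, where
$$F(y)=E\big[\varsigma\,(\psi(y\Xi)-\log2)\big],\qquad\psi(u)=\log(1+e^u).$$
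Thus $F^{(m)}(0)=\psi^{(m)}(0)\,E[\varsigma\,\Xi^m]$.

Since $m$ is even, $\psi^{(m)}(0)=(2^m-1)\mathsf B_m/m\ne0$, where $\mathsf B_m$ is the Bernoulli number. Also, $\psi^{(m)}$ is an integer polynomial of degree $m$ in the logistic function, so $|\psi^{(m)}(0)|\ge2^{-m}$. Hence $F^{(m)}(0)$ is zero without a clique, and has modulus at least $2^{-\operatorname{poly}(G)}$ with one.

The function $F$ is holomorphic and bounded by an absolute constant for $|y|\le2$. By Cauchy's estimate, its $m$th forward difference quotient at zero with step $\eta\le1/m$ differs from $F^{(m)}(0)$ by $O(\eta\,m\,(m+1)!)$. Take $\eta=2^{-\operatorname{poly}(G)}$. Then $2(m+1)$ calls to the value problem, each with $L+k\le\operatorname{poly}(G)$, decide whether there is a clique.

Because $l\le G$, none of these polynomials depends on $l$. An algorithm with running time $f(n)(L+k)^{o(n)}$ would therefore contradict the bound of [22]. ∎
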